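# The Worst-Case Confidence Threshold for Reconstruction Error Bounds After Best Basis Search

Claude

*Autonomous unpublished manuscript*

***Abstract*—Beheshti and Dahleh bound the reconstruction error of a denoised signal from the noisy data and use the bounds for best basis search. For one fixed subspace and $N$ samples, bounds that fail with probability $\delta$ are tight whenever $\log(1/\delta)=o(N)$. We determine how much of this range any method can retain after a penalized least squares search over subspaces. The noise is white Gaussian with known variance, and the penalized approximation error of the signal is at most twice the noise energy. Let the upper and lower bounds fail with probabilities $\delta_u\le\delta_\ell\le1/2$. In the worst case over searches, a deterministic gap between the bounds can tend to zero if and only if $\log(1/\delta_u)=o(\delta_\ell\sqrt N)$.**

**The main part is the converse. It holds for a constructed library of orthonormal bases, and for best subset selection in a single constructed nonorthogonal basis. At small fixed failure probabilities, it forces a gap of order at least $N^{-1/3}$ instead of $N^{-1/2}$. For a large number $K\le e^N$ of subspaces and a common failure probability between $1/K$ and $1/\sqrt{\log K}$, the worst-case gap has exact order $\sqrt{(\log K)/N}$.**

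***Index Terms*—Best basis, confidence bounds, random coding, reconstruction error, signal denoising.**

## I. Introduction

A denoised signal is more useful when it comes with bounds on its error. Beheshti and Dahleh [1] derive such bounds for the projection of noisy data on a subspace. They recommend probabilities close to one, written as $Q(\alpha)=\Pr\{|Z|\le\alpha\}$ for a standard Gaussian $Z$. They observe that the bounds remain tight while $\alpha/\sqrt N$ is small [1, Sec. VII-C]. They then use the bounds to search among subspaces and bases, and suggest an extension to nonorthogonal bases.

The derivation in [1] treats the subspace as fixed. Sorting the coefficients already changes the distribution of the noise [2], and a search among bases changes it further. One may hope that a suitable correction restores tight bounds at the recommended confidence. We show that in general no correction does, and we find the confidence at which tightness is lost.

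The classical precision for this problem is $N^{-1/2}$, as in the theory of confidence balls [3], [4]. Bellec and Zhang [5] obtain confidence regions from Stein's risk estimate for estimators with square integrable gradient. Estimators produced by a search are discontinuous, and their jumps add a term to Stein's formula [6], [7].

Methods for discontinuous estimators usually add artificial noise, following Breiman [8]. Tian [9] proves consistency for the expected error after a search, provided that the selected models are small and approximate the signal well. The coupled bootstrap [10] applies to any estimator and is unbiased for its risk at a raised noise level. Cai and Guo [11] prove lower bounds for estimating the coefficient error in sparse regression. Zrnic and Fithian [12] give asymmetric intervals for the mean of a selected winner. To our knowledge, neither the confidence threshold below nor a lower bound polynomially larger than $N^{-1/2}$ was known for the searches considered here.

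Our result, in the notation of [1], is that the range $\alpha=o(\sqrt N)$ splits in two in the worst case over searches. An upper bound alone can be tight exactly when $\alpha=o(N^{1/4})$. Two bounds with equal confidence and a deterministic gap can be tight only up to $\alpha\approx\sqrt{\log N}$.

Section II formulates the problem, and Section III recalls what fixed-subspace bounds provide. Section IV states the results. Section V proves the converse, and Section VI shows that its threshold is attained. Section VII concludes.

## II. Subspace Search and Error Bounds

We observe $y=\bar y+w\in\mathbb R^N$, where $w$ is white Gaussian noise whose known variance is normalized to one. Logarithms are natural. The letters $a$ and $C$ denote positive absolute constants that may change between occurrences.

A *search* is a finite family of subspaces $S$, with orthogonal projections $P_S$ and penalties $\pi(S)\ge0$. It selects a minimizer $\hat S$ in

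$$J(y)=\min_S\{\|y-P_Sy\|^2+\pi(S)\},\tag{1}$$

with ties resolved in a fixed order. The estimate and its reconstruction error are

$$\hat y=P_{\hat S}y,\qquad z=\frac1N\|\hat y-\bar y\|^2.$$

Three types of search are of particular interest.

1. *Best orthonormal basis:* all coordinate subspaces of each basis in a finite library, with $\pi(S)=2\dim S$.
2. *Best subset:* all spans of $m$ vectors from one nonorthogonal basis of $\mathbb R^N$, with $\pi=0$.
3. *Best line:* a finite family of lines, with $\pi=0$.

Type 1 minimizes formula (62) of [1] with its parameters $\alpha$ and $\beta$ set to zero. Among subspaces of equal dimension, that formula increases with the data error wherever it is defined. It therefore ranks the subspaces of Types 2 and 3 as (1) does, for any values of its parameters.

The signal class is

$$\Theta=\{\bar y:J(\bar y)\le2N\}.$$

For Type 1, this is all of $\mathbb R^N$. For Types 2 and 3, it contains every signal with $\|\bar y\|^2\le2N$.

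The *optimum gap* $W(\delta_u,\delta_\ell)$ of a search is the infimum of the numbers $\gamma\ge0$ for which some statistic $U$ satisfies

$$\Pr\{z>U\}\le\delta_u,\qquad \Pr\{z<U-\gamma\}\le\delta_\ell\tag{2}$$

for every $\bar y\in\Theta$. The statistic may be randomized, may be designed for the particular search, and may use unlimited computation. Let $W_N(\delta_u,\delta_\ell)$ be the supremum of $W$ over all searches in $\mathbb R^N$. Throughout,

$$L=\log\frac1{\delta_u},\qquad \rho=\frac{L}{\delta_\ell\sqrt N}.$$

## III. Existing Bounds for Fixed Subspaces

For a fixed subspace $S$ of dimension $m$, the error $z_S=\|P_Sy-\bar y\|^2/N$ is estimated in [1] by

$$\tilde z_S=\frac1N\left(\|y-P_Sy\|^2+2m-N\right).$$

With $P_S^\perp=I-P_S$, we have

$$N(z_S-\tilde z_S)=(\|P_Sw\|^2-m)-(\|P_S^\perp w\|^2-N+m)-2\langle P_S^\perp\bar y,w\rangle.$$

Consider a search with $K$ subspaces, where $\delta_u\le\delta_\ell\le1/2$ and $\log(K/\delta_u)\le2N$. Apply Gaussian and Chi-square tail bounds with a union bound. With probability at least $1-\delta_u$, we have $\|w\|\le C\sqrt N$ and, for all $S$,

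$$N|z_S-\tilde z_S|\le C\sqrt{\log(K/\delta_u)}\left(\sqrt N+\|P_S^\perp\bar y\|\right).$$

The function $\sqrt J$ is a minimum of 1-Lipschitz functions and is therefore 1-Lipschitz. Hence $\|P_{\hat S}^\perp\bar y\|\le\sqrt{J(y)}+\|w\|\le\sqrt{2N}+2\|w\|$, and

$$W(\delta_u,\delta_\ell)\le C\sqrt{\frac{\log(K/\delta_u)}N}.\tag{3}$$

For $K=1$, this gives the range $\alpha=o(\sqrt N)$. It gives no vanishing gap when $K$ is exponential in $N$, which is the usual situation in best basis search.

## IV. Limits on Confidence After a Search

### A. Bounds on the Optimum Gap

*Theorem 1:* There are absolute constants $a,\delta_0,N_0>0$ with the following property. Let $N\ge N_0$, $0<\delta_u\le\delta_0$, and $0<\delta_\ell\le1/2$. For each of the three types, there is a search of that type with

$$W(\delta_u,\delta_\ell)\ge a\min\{1,\rho\}^{2/3}.$$

The search may depend on $N$ and on the two probabilities. For Type 3, the proof uses only signals with $\|\bar y\|^2\le2N$. For Types 1 and 2, it uses signals with a large known component.

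*Theorem 2:* If $0<\delta_u\le\delta_\ell\le1/2$ and $\rho\le1$, then every search satisfies

$$W(\delta_u,\delta_\ell)\le C\rho^{1/3}.$$

*Theorem 3:* There is an absolute constant $K_0$ with the following property. Let $K_0\le K\le e^N$, $0<\delta_u\le\delta_\ell\le1/2$, and

$$\delta_\ell\sqrt{\log K}\le L\le\log K.$$

The supremum of $W(\delta_u,\delta_\ell)$ over searches with at most $K$ subspaces lies between $a\sqrt{(\log K)/N}$ and $C\sqrt{(\log K)/N}$.

Theorem 3 covers $\delta_u=\delta_\ell\in[1/K,1/\sqrt{\log K}]$. In this range, no method improves the worst-case order of the union bound (3).

### B. Admissible Choices of the Probabilities

*Corollary 1:* For any sequences $0<\delta_u\le\delta_\ell\le1/2$,

$$W_N(\delta_u,\delta_\ell)\to0\quad\Longleftrightarrow\quad \log(1/\delta_u)=o(\delta_\ell\sqrt N).\tag{4}$$

In particular, for $\delta=1-Q(\alpha)$ with $\alpha\ge1$,

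$$W_N(\delta,1/2)\to0\quad\Longleftrightarrow\quad\alpha=o(N^{1/4}),\tag{5}$$

$$W_N(\delta,\delta)\to0\quad\Longleftrightarrow\quad\log N-3\log\log N-\alpha^2\to\infty.\tag{6}$$

The same statements hold if the supremum defining $W_N$ is restricted to any one of the three types.

*Proof:* Theorem 2 gives sufficiency in (4). Suppose that $\rho$ stays away from zero along a subsequence. Since $\rho\le L/(\delta_u\sqrt N)$, we have $\delta_u\to0$ along that subsequence, and Theorem 1 applies.

For the special cases, use $\delta\asymp e^{-\alpha^2/2}/\alpha$ and $L\asymp\alpha^2$. These give $\rho\asymp\alpha^2/\sqrt N$ in (5) and $\rho\asymp\alpha^3e^{\alpha^2/2}/\sqrt N$ in (6). ♢

Statement (5) asks only that a valid upper bound be close to the true error half of the time. Even this becomes impossible once $\alpha$ is of order $N^{1/4}$. For fixed $\delta\le\min\{\delta_0,1/2\}$ and large $N$, Theorems 1 and 2 place $W_N(\delta,\delta)$ between constant multiples of $N^{-1/3}$ and $N^{-1/6}$.

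Theorem 1 also limits bounds whose gap depends on the data. Suppose that each bound fails with probability at most $\delta$, and that their gap exceeds $\gamma$ with probability at most $\eta$. Taking $U$ to be the lower bound plus $\gamma$ gives $W(\delta+\eta,\delta)\le\gamma$. Thus, for $\delta=O(N^{-1/2})$, there are searches for which the gap cannot tend to zero in probability uniformly on $\Theta$.

## V. Searches Whose Error Cannot Be Validated

We make the search decode several channel codes whose rates are at capacity. The decoded word of a block has two possible explanations. It may be the true signal. Alternatively, the signal may lie outside the code, and the word may fit the data by chance. The second explanation gives a much larger reconstruction error.

For a block of length $d$, the log likelihood ratio of the two explanations fluctuates on the scale $\sqrt d$. An upper bound with failure probability $e^{-L}$ must allow for the second explanation over a range of order $L$. It therefore overestimates the error with probability of order $L/\sqrt d$ per block.

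### A. One Block

Let $c$ be uniform on $\{\pm1\}^d$, and let $x$ be $c$ plus standard Gaussian noise with density $\phi$. Denote the density of $x$ by $f$. The information density is

$$\imath(c,x)=\log\frac{\phi(x-c)}{f(x)}=\langle c,x\rangle-\sum_{j=1}^d\log\cosh x_j.$$

Its mean is $dI$, where $0<I<\log2$. Given $x$, let $c'$ be an independent draw from the posterior distribution $2^{-d}e^{\imath(c',x)}$ on the whole cube. Define the absolute constant $\kappa>0$ by $\mathrm E\|c-c'\|^2=2\kappa d$.

Put $n=\lfloor dI/\log2\rfloor$. We use a random code $(c_k)_{k\in\{0,1\}^n}$ whose words are uniform on $\{\pm1\}^d$ and pairwise independent. Ishai *et al.* [13] construct a pairwise independent family of maps from $d$ bits to $d$ bits, computed by Boolean circuits of size $O(d)$ and bounded fan-in. Fixing $d-n$ input bits gives such a code. The circuit bound is needed only for Type 2.

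Now draw $k$ uniformly, independently of the code, and take $c=c_k$.

*Lemma 1:* There are absolute constants $A$, $\Lambda_0\ge1$, and $a_0\in(0,1]$ such that the following holds for all large $d$ and all $\Lambda\in[\Lambda_0,\sqrt d]$. With probability at least $a_0\Lambda/\sqrt d$, these three conditions hold together:

(i) $2^{-n}\phi(x-c)\le e^{A+\Lambda}d^{-1/2}f(x)$.

(ii) $\|x\|\le2\sqrt d$, and $\langle x,c\rangle\ge\langle x,c_j\rangle+1$ for every $j\ne k$.

(iii) Given $(c,x)$, the draw $c'$ satisfies

$$\|c-c'\|^2\ge\kappa d,\qquad|\langle x,c-c'\rangle|\le d^{3/4}\tag{7}$$

with probability at least $1/2$.

*Proof:* See Appendix A. ♢

### B. Decoding by a Search

Take $M$ codes from this ensemble. We use signals and data of the form

$$\bar y=(u_1,\ldots,u_M,s),\qquad y=(x_1,\ldots,x_M,s+\zeta).\tag{8}$$

Here $u_b\in\{\pm1\}^d$, the vector $s$ is fixed, and $\zeta$ is the noise in the last $N-Md$ coordinates. Let $\zeta_b$ be the $b$th group of $d$ coordinates of $\zeta$. Let $\hat x_b$ be the part of $\hat y$ in the coordinates of $x_b$.

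*Lemma 2:* There are absolute constants $B\ge100$ and $\nu_0\in(0,1]$ with the following property. Let $d$ be large and $N\ge BMd$. For any $M$ codes from the ensemble and each type, there are a search of that type, a vector $s$, and sets $\Omega\subset\mathbb R^N$ and $\mathcal G\subset\mathbb R^d$ such that:

(a) Every signal (8) belongs to $\Theta$ and satisfies $\Pr\{y\notin\Omega\}\le1/N$.

(b) The set $\mathcal G$ does not depend on the codes and has Gaussian measure at least $1/2$.

(c) If $y\in\Omega$, $\zeta_b\in\mathcal G$, and a word $c$ of code $b$ satisfies (ii) with $x=x_b$, then

$$\hat x_b=\mu x_b+\nu c+e,\qquad\mu\in\{0,1\},\quad\nu\ge\nu_*,\quad\|e\|\le1.\tag{9}$$

For Types 1 and 2, $\nu_*=\nu_0$. For Type 3, $\nu_*=\frac14\sqrt{N/(Md)}$ and there are at most $2^{Md}$ lines.

*Proof:* See Appendix B. ♢

### C. Comparison of the Two Explanations

*Lemma 3:* There are absolute constants $D_0,\delta_0>0$ such that the following holds. Let $D_0\le D\le N/B$, $0<\delta_u\le\delta_0$, and $0<\delta_\ell\le1/2$. Put

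$$\rho_D=\min\left\{1,\frac L{\delta_\ell\sqrt D}\right\}.$$

There are searches of Types 1 and 2 with $W\ge a(D/N)\rho_D^{2/3}$. There is a search of Type 3, with at most $2^D$ lines, for which $W\ge a\sqrt{D/N}\,\rho_D^{2/3}$.

*Proof:* Set

$$d=\left\lfloor\frac{a_0}{32}D\rho_D^{2/3}\right\rfloor,\quad M=\left\lfloor\frac Dd\right\rfloor,\quad\Lambda=\min\left\{\frac L2,\sqrt d\right\},\quad p=\frac{a_0\Lambda}{2\sqrt d}.$$

Since $\rho_D\ge D^{-1/2}$, a large $D_0$ makes $d$ large. A small $\delta_0$ then ensures $\Lambda\ge\Lambda_0$. Moreover,

$$\frac{4\delta_\ell}p=\frac8{a_0}\max\left\{\frac{2\delta_\ell\sqrt d}L,\delta_\ell\right\}\le\frac{16}{a_0}\rho_D^{-2/3}\le\frac D{2d}\le M.$$

Hence $M'=\lceil4\delta_\ell/p\rceil$ is at most $M$, and $q=M'p$ lies in $[4\delta_\ell,3]$.

Draw $M$ independent codes and independent uniform messages, and let $u_b$ be the transmitted word of code $b$. Let $E_b$ be the event that block $b$ satisfies (i)–(iii) and that $\zeta_b\in\mathcal G$. These events are independent, and each has probability at least $p$. By averaging, we can fix the codes so that

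$$\mathbb P(E_1\cup\cdots\cup E_{M'})\ge1-e^{-q},\tag{10}$$

where $\mathbb P$ refers to the random messages and noise. Use the search of Lemma 2 for these codes.

Suppose that some $U$ satisfies (2) with

$$\gamma<\frac{\kappa\nu_*d}{2N}.\tag{11}$$

Let $\mathbb P_b$ differ from $\mathbb P$ only in that $u_b$ is uniform on the whole cube. Both laws are mixtures over $\Theta$, so (2) holds under both. We claim that

$$\mathbb P\{E_b,\ y\in\Omega,\ z\ge U-\gamma\}\le\frac{2e^{A+\Lambda}}{\sqrt d}\,\mathbb P_b\{z>U\}.\tag{12}$$

To prove this, fix the signal and noise outside the coordinates of $x_b$, together with the randomization of $U$. These have the same distribution under both laws. The values of $\hat y$ and $U$ are now functions of $x=x_b$.

By (ii), for each $x$ at most one message realizes the event on the left of (12). Let $\mathcal X$ be the set of $x$ for which one does, and let $c$ be its word. By (i), the conditional probability of that event is at most

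$$\frac{e^{A+\Lambda}}{\sqrt d}\int_{\mathcal X}f(x)\,dx.$$

Under $\mathbb P_b$, the block $x$ has density $f$, and the true block given $x$ has the distribution of $c'$. Fix $x\in\mathcal X$, and let $z$ and $z'$ be the errors when the true block is $c$ and $c'$, respectively. Since $\|c\|=\|c'\|$, equations (7) and (9) give

$$N(z'-z)=2\langle\hat x_b,c-c'\rangle\ge\nu\|c-c'\|^2-2d^{3/4}-4\sqrt d\ge\frac{\kappa\nu_*d}2$$

for large $d$. By (iii), it follows that $z'>z+\gamma\ge U$ with probability at least $1/2$. The conditional failure probability under $\mathbb P_b$ is thus at least $\frac12\int_{\mathcal X}f$. Averaging proves (12).

The right side of (12) is at most $2e^{A-L/2}/\sqrt d$, which is at most $p/100$ for small $\delta_0$. Also, $1/N\le p/100$ for large $d$. Summing (12) over $b\le M'$ and using (2) and (10), we obtain

$$1-e^{-q}\le\delta_\ell+\frac1N+\frac q{100}\le0.27q.$$

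This is impossible, because $1-e^{-q}\ge0.3q$ on $(0,3]$. Hence (11) fails, and $W\ge\kappa\nu_*d/(2N)$. Substituting $d$ and $\nu_*$, with $Md\le D$, proves the lemma. ♢

*Proof of Theorem 1:* Take $D=N/B$ in Lemma 3, and note that $\rho_D\ge\min\{1,\rho\}$. ♢

*Proof of Theorem 3:* The upper bound is (3). The assumptions imply $L/\delta_u\ge\sqrt{\log K}$, so $\delta_u\le\delta_0$ when $K_0$ is large. Apply Lemma 3 for Type 3 with $D=(\log K)/B$. Then $\rho_D=1$ and $2^D\le K$. ♢

## VI. Attaining the Threshold

To show that the threshold of the converse is exact, we run the search once more with added noise, in the spirit of [8]–[10]. Only the optimum value of the second run is used.

Let $r(y)=y-\hat y$ be the residual, and let $\omega$ be an independent standard Gaussian vector. Define

$$\epsilon=\frac{\delta_\ell\rho^{1/3}}{3\sqrt N},\qquad\tau^2=2\epsilon+\epsilon^2,$$

$$N\hat z=\|r(y)\|^2+(1+\epsilon)N-\frac{J(y+\tau\omega)-J(y)}\epsilon.$$

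*Proof of Theorem 2:* Approximating $y+v$ by the point $\hat y\in\hat S$ gives, for all $y$ and $v$,

$$J(y+v)\le J(y)+2\langle r(y),v\rangle+\|v\|^2.\tag{13}$$

Therefore,

$$\Delta=J(y)+2\epsilon\langle r(y),w\rangle+\epsilon^2\|w\|^2-J(y+\epsilon w)\ge0.$$

Expanding $Nz=\|w-r(y)\|^2$ yields

$$N(z-\hat z)=(1+\epsilon)(\|w\|^2-N)+\frac{J(y+\tau\omega)-J(y+\epsilon w)}\epsilon-\frac\Delta\epsilon.\tag{14}$$

*The first two terms.* The function $F(v)=\sqrt{J(\bar y+(1+\epsilon)v)}$ is 2-Lipschitz. Put $w_t=w\cos t+\omega\sin t$ and $\varphi=\arctan\tau$. The two values of $J$ in (14) are $F(w_\varphi)^2$ and $F(w_0)^2$.

We use the rotation argument of Maurey and Pisier [14]. For smooth $F$,

$$F(w_\varphi)-F(w_0)=\int_0^\varphi\langle\nabla F(w_t),\dot w_t\rangle\,dt,$$

where $\dot w_t$ is standard Gaussian and independent of $w_t$. Jensen's inequality gives

$$\mathrm E\exp\{\lambda(F(w_\varphi)-F(w_0))\}\le\exp(2\lambda^2\varphi^2),\qquad\lambda\in\mathbb R.$$

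This extends to Lipschitz $F$ by smoothing.

Since $\varphi\le\tau$ and $\log2\le L\le\sqrt N$, the following hold together with probability at least $1-\delta_u/2$:

$$|F(w_\varphi)-F(w_0)|\le C\tau\sqrt L,\qquad F(w_\varphi)+F(w_0)\le C\sqrt N,\qquad\big|\|w\|^2-N\big|\le C\sqrt{NL}.$$

On this event, the sum of the first two terms of (14) has absolute value at most $C\sqrt{NL/\epsilon}\le C_1N\rho^{1/3}$, for an absolute constant $C_1$.

*The last term.* Applying (13) at $y+\epsilon w$ with $v=-\epsilon w$ gives

$$\Delta\le2\epsilon\langle r(y)-r(y+\epsilon w),w\rangle+2\epsilon^2\|w\|^2.\tag{15}$$

Let $H(v)=\langle r(\bar y+v),v\rangle$. Then $|H(v)|\le(\sqrt{2N}+\|v\|)\|v\|$, so $\mathrm EH(w)^2\le CN^2$. The inner product in (15) has expectation

$$\mathrm EH(w)-\frac{\mathrm EH((1+\epsilon)w)}{1+\epsilon}.$$

Because $N\tau^4\le1/4$, the Chi-square divergence of the law of $(1+\epsilon)w$ from that of $w$ is

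$$(1-\tau^4)^{-N/2}-1\le CN\epsilon^2.$$

By the Cauchy–Schwarz inequality, the expectation above is at most $C\epsilon N^{3/2}$. Hence $\mathrm E\Delta\le C\epsilon^2N^{3/2}$. Markov's inequality shows that, with probability at least $1-\delta_\ell/2$,

$$\frac\Delta{N\epsilon}\le\frac{C\epsilon\sqrt N}{\delta_\ell}\le C_2\rho^{1/3}.$$

Take $U=\hat z+C_1\rho^{1/3}$ and $\gamma=(2C_1+C_2)\rho^{1/3}$. Since $\Delta\ge0$, the upper bound fails with probability at most $\delta_u/2$. The lower bound fails with probability at most $(\delta_u+\delta_\ell)/2\le\delta_\ell$. ♢

## VII. Conclusion

For $\delta_u\le\delta_\ell\le1/2$ and signals in $\Theta$, error bounds with a vanishing deterministic gap exist uniformly over searches exactly when $\log(1/\delta_u)=o(\delta_\ell\sqrt N)$. The confidence range that [1] provides for a fixed subspace therefore cannot be extended to general orthonormal libraries or to general nonorthogonal bases.

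Below the threshold, we have not determined the exact rate of $W_N$: the exponents $2/3$ and $1/3$ in Theorems 1 and 2 differ. Our searches are constructed for the purpose, and structured libraries such as wavelet packets may admit better bounds.

## Appendix A: Proof of Lemma 1

We use the random coding union bound with the $d^{-1/2}$ refinement of Polyanskiy, Poor, and Verdú [15, Lemma 47]. The needed form is proved here.

Put $t_0=n\log2-\frac12\log d+A$, and consider the event

$$t_0\le\imath(c,x)\le t_0+\Lambda.\tag{16}$$

This event implies (i). The information density is a sum of $d$ independent, identically distributed variables with positive variance and finite third absolute moment. For fixed $A$ and large $d$, the interval in (16) lies within $2\sqrt d$ of its mean. By the Berry–Esseen theorem, (16) has probability at least $(a\Lambda-C)/\sqrt d$. This is at least $a\Lambda/(2\sqrt d)$ when $\Lambda_0$ is large.

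Call $x$ *regular* if $\|x\|\le2\sqrt d$ and at least $d/10$ coordinates satisfy $1\le|x_j|\le2$. Regularity fails with probability at most $Ce^{-ad}$.

Given a regular $x$, the variables $c'_jx_j$ are independent. At least $d/10$ of them are bounded by 2 in absolute value and have variances bounded away from zero. Condition on the others and apply the Berry–Esseen theorem to these. It follows that $\imath(c',x)$ falls in any unit interval with conditional probability at most $C/\sqrt d$. For $u$ uniform on the cube, summing over unit intervals gives

$$\Pr_u\{\imath(u,x)>t\}=\mathrm E\left[e^{-\imath(c',x)}\mathbf 1\{\imath(c',x)>t\}\mid x\right]\le\frac{Ce^{-t}}{\sqrt d}.$$

Given $(k,c,x)$, each other word of the code is uniform, by pairwise independence. Also, $\imath(c,x)-\imath(c_j,x)=\langle x,c-c_j\rangle$. If (16) holds and $x$ is regular, then (ii) fails with conditional probability at most

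$$\frac{C2^ne^{1-t_0}}{\sqrt d}=Ce^{1-A}.$$

Choose $A$ so that this is at most $1/2$.

Finally, the coordinates of $(c,x,c')$ form independent, identically distributed triples, and $(c,x)$ has the same law as $(c',x)$. Thus $\langle x,c-c'\rangle$ is a sum of centered sub-Gaussian variables. The quantity $\|c-c'\|^2$ is a sum of bounded variables and has mean $2\kappa d$. Hence (7) fails with probability at most $Ce^{-a\sqrt d}$. By Markov's inequality, (iii) fails with at most twice this probability.

The failure probabilities of regularity and of (iii) are both $o(d^{-1/2})$, which proves the lemma. ♢

## Appendix B: Proof of Lemma 2

We identify $s$ with $(0,s)\in\mathbb R^N$. For Types 1 and 2, let

$$\Omega=\{y:\|y-s\|\le3\sqrt N\}.$$

Under each signal (8), its complement has probability at most $e^{-N/2}\le1/N$. These two constructions use a large number $R$, chosen after $N$ and the codes. All limits as $R\to\infty$ are uniform for $\|y-s\|\le3\sqrt N$. For Types 2 and 3, we take $\mathcal G=\mathbb R^d$.

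### A. Best Orthonormal Basis

Assign $2d+1$ coordinates to block $b$: those of $x_b$, those of $\zeta_b$, and one more with unit vector $e_0$. On these coordinates, let $s=Re_0$. Write $e_1,\ldots,e_d$ for the unit vectors of the coordinates of $\zeta_b$, and put $o=d^{-1/2}\sum_{j=1}^de_j$.

For each word $c$ of the code, placed in the coordinates of $x_b$, define

$$g=e_0\sin\vartheta-\frac c{\sqrt d}\cos\vartheta,\qquad g'=e_0\cos\vartheta+\frac c{\sqrt d}\sin\vartheta,\qquad\sin\vartheta=\frac{3\sqrt d}R.$$

The vectors

$$p_j=e_j+\frac{g-o}{\sqrt d},\qquad1\le j\le d,$$

are orthonormal, since they arise from the $e_j$ by replacing the direction $o$ with $g$. Their orthogonal complement in the block has dimension $d+1$ and contains $g'$. Choose an orthonormal basis of this complement whose members all have inner product $(d+1)^{-1/2}$ with $g'$.

This defines one basis of the block for each word. The library consists of all direct sums of such bases, completed by the standard basis on the unused coordinates. In any orthonormal basis, the optimum cost is the sum of $\min\{\lambda^2,2\}$ over the coefficients $\lambda$. The search therefore treats the blocks separately.

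Let $\xi_0,\xi_1,\ldots,\xi_d$ be the noise values along $e_0,e_1,\ldots,e_d$, and let $\bar\xi$ be the average of $\xi_1,\ldots,\xi_d$. The $d+1$ complementary coefficients tend to infinity with $R$, so they are retained. The other coefficients are

$$\langle y,p_j\rangle=\xi_j-\bar\xi+t,\qquad t=3+\frac{3\xi_0}R-\frac{\langle x_b,c\rangle}d\cos\vartheta.$$

If $\|x_b\|\le2\sqrt d$ and $R$ is large, then $t\in[1/2,6]$ for every word. The cost of the basis is

$$2(d+1)+\sum_{j=1}^d\min\{(\xi_j-\bar\xi+t)^2,2\}.\tag{17}$$

This function of $t$ is Lipschitz. Its derivative is almost everywhere $2d\,\Gamma(t)$, where

$$\Gamma(t)=\frac1d\sum_{j=1}^d\chi(\xi_j-\bar\xi+t),\qquad\chi(v)=v\,\mathbf 1\{v^2<2\}.$$

For a standard Gaussian $Z$ and $t>0$,

$$\mathrm E\chi(Z+t)=\int_0^{\sqrt2}v\,[\phi(v-t)-\phi(v+t)]\,dv>0.$$

Let $4\nu_0$ be the minimum of this expression on $[1/4,7]$. Let $\mathcal G$ be the set of $\zeta_b$ for which $\Gamma\ge2\nu_0$ throughout $[1/2,6]$. The function $\chi$ has bounded variation, and $\bar\xi\to0$ in probability as $d$ grows. By the Glivenko–Cantelli theorem, the Gaussian measure of $\mathcal G$ tends to one.

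On $\mathcal G$, the cost (17) is strictly increasing on $[1/2,6]$. The search therefore selects the word with the largest $\langle x_b,c\rangle$. Remove from $\Omega$ the null set on which some coefficient has square exactly 2. The component of each $p_j$ in the coordinates of $x_b$ is $-(\cos\vartheta)c/d$. Subtracting the discarded terms from $y$ gives

$$\hat x_b=x_b+\Gamma(t)\cos\vartheta\;c.$$

This is (9) once $\cos\vartheta\ge1/2$. All signals belong to $\Theta=\mathbb R^N$.

### B. Best Subset

We encode the circuits in a basis. The use of a sparsity constraint to enforce discrete choices follows the idea of Natarajan's exact cover reduction [16].

Take the disjoint union of the $M$ encoding circuits, with fan-in at most two and bits written as $\pm1$. It has $m\le CMd$ nodes. A *state* of an input node is its value, and a state of a gate is the list of values on its incoming wires. A constant node has one state. Each state $\sigma$ determines the value $v$ of its node $g$.

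Among the last $N-Md$ coordinates, reserve a unit vector $e_g$ for each node and a unit vector $e_h$ for each wire. Also reserve a unit vector $e_{g,\sigma}$ for every state except one at each node, and put $e_{g,\sigma}=0$ for that state. This takes at most $6m$ coordinates, which are available when $B$ is large.

Let $o_g$ be the sum of the unit vectors of those code coordinates whose output is computed at $g$. Define

$$\psi_{g,\sigma}=e_g+R^{-1/2}\Big(v\sum_{h\text{ leaving }g}e_h-\sum_{h\text{ entering }g}\sigma_he_h\Big)+R^{-1}v\,o_g+R^{-2}e_{g,\sigma}.$$

Add the unit vectors of all coordinates other than the node and state coordinates. The result is a basis of $\mathbb R^N$, because modulo the added vectors, $\psi_{g,\sigma}$ equals $e_g+R^{-2}e_{g,\sigma}$. The search selects $m$ vectors of this basis. Set $s=R\sum_ge_g$.

A subset containing no vector of some node has residual norm at least $R-3\sqrt N$. Every other subset contains exactly one vector $\psi_{g,\sigma(g)}$ for each node. Its projection $P_S$ converges to the projection $P_0$ on the node coordinates. Its span contains

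$$y_*=R\sum_g\psi_{g,\sigma(g)}=s+\sqrt R\,\eta+\mathbf c+o(1).$$

Here $\mathbf c$ lists the output values, and $\eta$ lists the differences between the two ends of each wire. The residual is $(I-P_S)(y-y_*)$.

If $\eta\ne0$, the norm of the residual tends to infinity. If $\eta=0$, the states describe valid computations, and $\mathbf c=(c^{(1)},\ldots,c^{(M)})$ consists of codewords. Every choice of codewords arises in this way. In this case, the residual converges to $(I-P_0)(y-s-\mathbf c)$. The squared norm of this limit is

$$\sum_{b=1}^M\|x_b-c^{(b)}\|^2$$

plus a term that does not depend on the subset.

Under (ii), the word $c$ beats every competitor in block $b$ by at least 2 in this sum. There are finitely many subsets, so for large $R$ the search selects $c$ and $\|\hat x_b-c\|\le1$. This is (9) with $\mu=0$ and $\nu=1$. The same calculation at $y=\bar y$ gives $J(\bar y)\le4Md+o(1)\le2N$.

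### C. Best Line

Let $e_0$ be the unit vector of one of the last $N-Md$ coordinates, and put $s=\sqrt N e_0$. Every signal (8) has squared norm $N+Md\le2N$. Use the lines spanned by

$$v=(c^{(1)},\ldots,c^{(M)},0)+\sqrt{Md}\,e_0,$$

with one word from each code. There are at most $2^{Md}$ of them, and $\|v\|^2=2Md$.

Let $\Omega$ be the set on which $\|(x_1,\ldots,x_M)\|\le\sqrt N/4$ and $\langle y,e_0\rangle\ge3\sqrt N/4$. Since $Md\le N/100$, its complement has probability at most $Ce^{-aN}\le1/N$.

On $\Omega$, every $v$ satisfies $\langle y,v\rangle\ge\sqrt{MdN}/2>0$. The search therefore maximizes $\sum_b\langle x_b,c^{(b)}\rangle$. Under (ii), it gives $\hat x_b=\nu c$ with

$$\nu=\frac{\langle y,v\rangle}{2Md}\ge\frac14\sqrt{\frac N{Md}}.$$

This is (9) with $\mu=0$ and $e=0$. ♢

## References

[1] S. Beheshti and M. A. Dahleh, "A new information-theoretic approach to signal denoising and best basis selection," *IEEE Trans. Signal Process.*, vol. 53, no. 10, 2005.

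[2] S. Beheshti, A. Fakhrzadeh, and S. Krishnan, "Noiseless codelength in wavelet denoising," *EURASIP J. Adv. Signal Process.*, Art. 641842, 2010.

[3] K.-C. Li, "Honest confidence regions for nonparametric regression," *Ann. Statist.*, vol. 17, 1989.

[4] Y. Baraud, "Confidence balls in Gaussian regression," *Ann. Statist.*, vol. 32, 2004.

[5] P. C. Bellec and C.-H. Zhang, "Second-order Stein: SURE for SURE and other applications in high-dimensional inference," *Ann. Statist.*, vol. 49, 2021.

[6] N. R. Hansen and A. Sokol, "Degrees of freedom for nonlinear least squares estimation," arXiv:1402.2997, 2014.

[7] R. J. Tibshirani, "Degrees of freedom and model search," *Statist. Sinica*, vol. 25, 2015.

[8] L. Breiman, "The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error," *J. Amer. Statist. Assoc.*, vol. 87, 1992.

[9] X. Tian, "Prediction error after model search," *Ann. Statist.*, vol. 48, 2020.

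[10] N. L. Oliveira, J. Lei, and R. J. Tibshirani, "Unbiased risk estimation in the normal means problem via coupled bootstrap techniques," arXiv:2111.09447, 2021.

[11] T. T. Cai and Z. Guo, "Accuracy assessment for high-dimensional linear regression," *Ann. Statist.*, vol. 46, 2018.

[12] T. Zrnic and W. Fithian, "A flexible defense against the winner's curse," arXiv:2411.18569, 2024.

[13] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, "Cryptography with constant computational overhead," in *Proc. 40th ACM Symp. Theory Comput.*, 2008.

[14] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math., vol. 1206. Springer, 1986.

[15] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, 2010.

[16] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, no. 2, 1995.
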